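# Blind beamforming below the eigenmatrix threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The JADE method stacks the fourth-order cumulants of $n$ whitened sources into an $n^2\times n^2$ matrix and keeps $n$ of its eigenvectors, the eigenmatrices. The stacking can be done in three ways. We ask whether matrix products that alternate between the three can reveal sources which the eigenmatrices miss, within the same $O(n^6)$ order of cost.

We show that they can. Consider many independent, bounded, circular sources with kurtoses of modulus at least $\kappa$. Without noise, all directional vectors are identified, with any prescribed probability below one, from $\theta n^2/\kappa^2$ independent snapshots for any fixed $\theta>\tau=0.1231\ldots$ For constant modulus sources $n^2/8$ snapshots suffice, whereas the eigenmatrices of JADE are asymptotically orthogonal to the signal, on average, up to $5.82\,n^2$. White Gaussian noise of bounded relative level replaces $n$ by an explicit effective size.

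The constant $\tau$ is exact for linear combinations of such products over disjoint data blocks. For equal kurtoses, their best signal-to-noise ratio is below $0.277$ up to $\tau$ and unbounded beyond it. All results are asymptotic in $n$.

## 1 Introduction

An array of $m$ sensors receives $n$ narrow-band sources, and $T$ snapshots

$$x(t)=As(t)+\text{noise},\qquad A=[a_1,\dots,a_n],\tag{1}$$

are recorded. Cardoso and Souloumiac [1] estimate $A$ without a model of the array. They whiten the data, arrange the sample cumulants as an $n^2\times n^2$ matrix, and jointly diagonalize its $n$ most significant eigenmatrices. When $T$ is of order $n^2$, forming and diagonalizing this matrix each take $O(n^6)$ operations.

In that regime the sampling error spreads over all $n^2$ eigenvalues, and it may cover the $n$ eigenvalues due to the sources. One might then think that nothing is left for matrix computations of this size to find.

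A cumulant, however, has four indices, which can be paired in three ways. The sample cumulant is symmetric, but its square as a matrix is not. Read through another pairing, the square is a new matrix with the same signal and a differently arranged error. It can be multiplied again, read through a third pairing, and so on. Each operation costs $O(n^6)$. Our question is: **how many snapshots does this process need?**

The products turn out to be asymptotically uncorrelated copies of the signal, so the answer depends on how many there are. Counting them gives

$$\tau=\max_{f\ge0}\Big(f-\frac{2f^2}{1+f}-\frac{f^2}{2+f}\Big)=0.12313\ldots,\tag{2}$$

attained at $f_*=0.276\ldots$ Under the assumptions of section 2, without noise and with equal kurtoses, the resulting algorithm succeeds with over 8 times fewer snapshots than the eigenmatrices need in order to emerge. For constant modulus sources the factor is 47.

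Section 2 gives the model and a range in which the eigenmatrices miss the sources. Section 3 counts the products and evaluates their errors. Section 4 contains the algorithm, the main theorem and a discussion of related work. Section 5 returns to beamforming. The proofs are in appendix B.

## 2 Blind estimation with many sources

### 2.1 Notations and assumptions

We let $n\to\infty$ with $C_0$ and $\kappa>0$ fixed, and assume:

**H1.** The snapshots are i.i.d. The sources are independent, with $|s_p|\le C_0$, $E|s_p|^2=1$ and $Es_p=Es_p^2=E|s_p|^2s_p=0$.

**H2.** The kurtoses $k_p=E|s_p|^4-2$ satisfy $|k_p|\ge\kappa$.

**H3.** The noise is circular Gaussian with covariance $\sigma I$ and independent of the sources. The matrix $A$ has rank $n$, $\sigma\le C_0\lambda_{\min}(A^HA)$, and $n<m\le C_0n$. If $\sigma=0$, then $m=n$ is allowed.

The last three equalities of H1 are what we mean by circular. They hold for QPSK and square QAM. The kurtoses may differ in size and sign. The *effective size* is

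$$\nu=\operatorname{tr}\big(I+\sigma(A^HA)^{-1}\big)^2,$$

which is of order $n$ and equals $n$ without noise.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. A tensor with the symmetries of a cumulant acts self-adjointly on Hermitian matrices by $X(M)_{ij}=\sum_{kl}X_{ijkl}M_{lk}$. The abbreviation w.h.p. means with probability tending to one. Constants written $C$ depend only on $C_0$ and $\kappa$, while $O(\cdot)$ may depend on every fixed parameter.

### 2.2 Using second-order information

We whiten as in [1], using a block of order $n^2$ snapshots. Let $\mu_i,h_i$ be the $n$ leading eigenpairs of the sample covariance, and $\hat\sigma$ the mean of the other eigenvalues (zero if $m=n$). The whitener $W$ has rows $(\mu_i-\hat\sigma)^{-1/2}h_i^H$.

Put $z=Wx$ and $B=WA=[b_1,\dots,b_n]$. Let $R$ be the covariance of a whitened snapshot from outside the block, given $W$. Then w.h.p.

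$$\|B^HB-I\|=O(n^{-1/2}),\qquad \|R\|\le C,\qquad \operatorname{tr}R^2=(1+o(1))\nu .\tag{3}$$

Except in proposition 1, we condition on a $W$ satisfying (3).

Let $U=[u_1,\dots,u_n]$ be the unitary polar factor of $B$, and put $\Pi_p=u_pu_p^H$. The cumulant operator of $z$ is $Q(M)=\sum_pk_p(b_p^HMb_p)\,b_pb_p^H$. In operator norm it is within $O(n^{-1/2})$ of

$$Q_0=\sum_pk_p\,\Pi_p\otimes\Pi_p .$$

### 2.3 Where the eigenmatrices miss the sources

**Proposition 1.** *Assume H1–3, with $\sigma=0$ and a common kurtosis $k=\pm\kappa$. Put $\theta_J=1$ if $k>0$, and $\theta_J=(1+\sqrt{2\kappa})^2$ if $k<0$. Suppose that $\kappa^2T/n^2$ tends to a limit in $(0,\theta_J)$. Let $P$ project onto the $n$ eigenmatrices that JADE selects when it uses all $T$ snapshots. Then*

$$\frac1n\sum_p|P\Pi_p|^2\to0\quad\text{in probability.}$$

The value $\theta_J=1$ is the usual transition of spiked covariance matrices [2, 3]. Negative kurtosis is less favourable. JADE ranks eigenvalues by modulus, and the error spectrum extends further on the positive side.

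## 3 Three ways of multiplying cumulants

### 3.1 Series-parallel diagrams

The three pairings of the indices give three products:

$$(X\circ_1X')_{ijkl}=\sum_{a,b}X_{ijab}X'_{bakl},\quad (X\circ_2X')_{ijkl}=\sum_{a,b}X_{ilab}X'_{bakj},\quad (X\circ_3X')_{ijkl}=\sum_{a,b}X_{iakb}X'_{ajbl}.$$

Each is a product of $n^2\times n^2$ matrices. Applied to two copies of $Q_0$, each gives $\sum_p k_p^2\Pi_p\otimes\Pi_p$. The JADE criterion on the parallel set, $\sum_i|Q(v_iv_i^H)|^2$, is built from the quadratic form of $Q\circ_1Q$.

Iterated products are conveniently drawn. A *diagram* of order $\ell$ has numbered vertices $1,\dots,\ell$, each with four numbered ports, and it has four numbered terminals. Ports and terminals 1 and 3 are *plain*, while 2 and 4 are *conjugate*. The edges pair up all ports and terminals. An edge joins either two ports of opposite kinds, or a terminal and a port of the same kind.

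To evaluate a diagram, put a tensor at each vertex and an index on each edge. Then sum over the edges that do not end at a terminal.

A *split* is a partition of the vertices into two nonempty sets, joined by exactly two edges and carrying two terminals each. Its *type* is 1, 2 or 3 according as terminal 1 lies with terminal 2, 4 or 3. Cutting the two edges leaves two diagrams, the *factors*.

A diagram is *series-parallel* if it has order one, or has a split with series-parallel factors. These are the diagrams of iterated products. Let $\mathcal S_\ell$ be the set of those of order $\ell$, and $\mathcal S'_\ell$ the subset having a split of type 3.

### 3.2 Counting the diagrams

Define

$$w_\ell=\frac{\#\mathcal S_\ell}{4^\ell\ell!},\qquad w'_\ell=\frac{\#\mathcal S'_\ell}{4^\ell\ell!},\qquad F(\theta)=\sum_{\ell\ge1}w_\ell\theta^\ell=\theta+\tfrac52\theta^2+\tfrac{41}4\theta^3+\cdots$$

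**Proposition 2.** *For $0\le\theta\le\tau$ the series converges and $F(\theta)\le f_*$. For $\theta>\tau$ the sequence $w_\ell\theta^\ell$ is unbounded. Moreover $w'_\ell\ge w_{\ell-1}/2$.*

### 3.3 Signal and error in a diagram

On a block of $L$ snapshots we use the unbiased estimate

$$\tilde Q_{ijkl}=\operatorname*{ave}_t\,z_i\bar z_jz_k\bar z_l-\operatorname*{ave}_{t\ne t'}\big(z_i\bar z_jz'_k\bar z'_l+z_i\bar z_lz'_k\bar z'_j+z_iz_k\bar z'_j\bar z'_l\big),\tag{4}$$

where $z=z(t)$ and $z'=z(t')$.

Take a fixed number $b$ of disjoint blocks, with $L$ of order $n^2$. A *term* is a series-parallel diagram evaluated with the estimates of distinct blocks at its vertices. For $2\le\ell\le b$, let $Y_\ell$ be the average of all terms whose diagram is in $\mathcal S'_\ell$. It has the symmetries of a cumulant. Write $(b)_\ell=b(b-1)\cdots(b-\ell+1)$.

**Proposition 3.** *Assume H1–3. Every term of order $\ell$ has a mean within $O(n^{-1/2})$ of $\sum_pk_p^\ell\,\Pi_p\otimes\Pi_p$ in operator norm. With $Z=Y_\ell-EY_\ell$ and $\rho=\nu^{2\ell}/(w'_\ell(b)_\ell L^\ell)$,*

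$$E|Z|^2\le(\rho+o(1))\,n^2,\qquad \max_pE|Z(\Pi_p)|^2\le C\rho+o(1).$$

Since $C$ does not depend on $\ell$, the error can be made as small as desired, relative to $\kappa^\ell$, once $\kappa^2T/\nu^2>\tau$.

No other weighting of the terms does better. Suppose that all sources have kurtosis $k=\pm\kappa$, and let $Y$ be a real linear combination of terms. Its *gain* $g$ is obtained by replacing each term of order $\ell$ by $k^\ell$. We define

$$\mathrm{SNR}(Y)=\frac{(\operatorname{tr}R)^4}{\nu^2}\,\frac{g^2}{E|Y-EY|^2}.$$

Without noise, this is asymptotically the squared signal eigenvalue divided by the mean square error per eigenvalue.

**Proposition 4.** *Assume H1–3 with a common kurtosis $\pm\kappa$, and put $\theta=\kappa^2bL/\nu^2$. The largest SNR among combinations of terms of order at most a fixed $\ell_0$ is*

$$\sum_{\ell\le\ell_0}\frac{(b)_\ell}{b^\ell}\,w_\ell\theta^\ell+o(1).$$

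A single cumulant estimate has SNR $\theta$, and the products raise it towards $F(\theta)$. The supremum over $b$ and $\ell_0$ thus jumps at $\theta=\tau$, from at most $0.277$ to infinity.

## 4 Blind identification algorithms

### 4.1 The algorithm

Set aside ten auxiliary blocks, each a small fraction of the data, and cut the rest into $b$ blocks.

**Step 1.** Compute $W$ from one auxiliary block.

**Step 2.** Form $Y_\ell$. Let $P_0$ project onto its eigenmatrices with eigenvalue of modulus at least $\kappa^\ell/2$.

**Step 3.** Apply to $P_0$ the extraction routine of appendix A, which uses four auxiliary blocks. It returns a list of unit vectors.

**Step 4.** Using a new block, replace each listed $v$ by $\tilde Q(vv^H)v$, normalized. Let $\mathcal K$ be spanned by the eigenvectors of $\sum vv^H$ with eigenvalue below $1/2$. Apply the routine, with the last four blocks, to the projector onto the Hermitian matrices supported on $\mathcal K$.

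**Step 5.** Merge the two lists, removing near duplicates, into $\hat u_1,\hat u_2,\dots$ Output $\hat a_p=W^\#\hat u_p$.

Step 3 finds all but a small fraction of the sources. The others lie close to the small subspace $\mathcal K$, where step 4 finds them.

**Theorem.** *Assume H1–3, and fix $\theta_0>\tau$ and $\delta>0$. The parameters of the algorithm can be chosen, in terms of $\theta_0,\delta,\kappa,C_0$ only, so that the following holds for all large $n$. If*

$$T\ge\theta_0\,\nu^2/\kappa^2,$$

*then with probability at least $1-\delta$ the algorithm returns exactly $n$ vectors and, up to order and phases,*

$$\max_p|\hat u_p-Wa_p|=O(n^{-1/2}).$$

*It takes $O(n^6)$ operations, an eigendecomposition of size $d$ being counted as $O(d^3)$.*

The constant in $O(n^6)$ includes the number of terms. It is large, and it grows without bound as $\theta_0$ decreases to $\tau$.

### 4.2 Related approaches

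The closest result on sample size is that of Auddy and Yuan [4]. They identify real mixtures in polynomial time from a sufficiently large multiple of $n^2$ samples, and give a low-degree lower bound of $n^2$ up to logarithms. We know of no earlier explicit constant. A nearly linear sample size is stated in [5] for a method based on the characteristic function. We do not try to reconcile it with that lower bound, and our comparisons concern cumulant methods. For constant modulus sources, the original analytical algorithm of [6] needs about $n^2$ snapshots.

In the Gaussian spiked tensor model, a single stacking is analysed in [7]. The Kikuchi hierarchy [8, 9] and the hypergraph counts of Li [10] reach weaker signals by raising the exponent of the running time. Here the exponent is held fixed, and the threshold is computed exactly for a class of statistics.

Several ingredients are borrowed.

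- Tensor networks were used as statistics in [11, 12]. The principle that nearly orthogonal networks gain strength through their number appears in [10, 12].
- Giving distinct blocks to the vertices is analogous to the colour coding of [13].
- The classification of diagrams by three types of split is the parquet decomposition of many-body physics [14].
- Cumulant symmetries were used for identifiability in [15], and restacking a truncated tensor is a step of [16].
- Extracting a component by a fortunate Gaussian contraction comes from [16, 17].

## 5 Application to beamforming

The blind LCMV filter of [1] is $\hat f_p=W^HW\hat a_p=W^H\hat u_p$, so $\hat f_p^Ha_q=\hat u_p^Hb_q$. On the event of the theorem, (3) gives, for every $p$,

$$|\hat f_p^Ha_p|=1+O(n^{-1/2}),\qquad \sum_{q\ne p}|\hat f_p^Ha_q|^2=O(1/n).$$

When $T$ is of order $n^2$, the interference per pair of sources therefore averages $O(1/T)$. This is the order reported in [1] for the informed beamformer.

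The table gives values of $T/n^2$ for noiseless sources with a common kurtosis. They come from proposition 1 and the theorem, not from simulation.

| Sources | Kurtosis | JADE eigenmatrices miss the sources below | All sources identified above |
|---|---|---|---|
| Constant modulus | $-1$ | 5.82 | 0.124 |
| 16-QAM | $-0.68$ | 10.14 | 0.267 |
| 64-QAM | $-13/21$ | 11.64 | 0.322 |
| Positive kurtosis | $k$ | $1/k^2$ | $0.124/k^2$ |

## Conclusion

Under H1–3, alternating between the three stackings identifies all sources from just over $\tau\nu^2/\kappa^2$ snapshots, at the order of cost of one eigenmatrix decomposition.

The two negative results have a limited scope. Proposition 1 concerns the selected eigenmatrices and does not analyse their joint diagonalizer. Proposition 4 concerns the SNR of combinations of terms and is not a lower bound for all $O(n^6)$ algorithms. We make no claim about small arrays.

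## Appendix A: An extraction routine

The input is a projector $P_0$ on Hermitian matrices. Let $\tilde Q_1,\dots,\tilde Q_4$ come from four blocks of order $n^2$ snapshots, independent of $P_0$. An eigenvector is *dominant* if its eigenvalue has the largest modulus.

1. Let $M_1,M_2,\dots$ be the orthonormal eigenmatrices of $P_0\tilde Q_1P_0$ with eigenvalue of modulus at least $\kappa/2$, keeping at most $n$.
2. Let $H$ be the Hermitian part of $\sum_r\tilde Q_2(M_r)\tilde Q_3(M_r)$. Put $J=\phi(H)$, where $\phi(x)=\max(x,\kappa^2/4)^{-1/4}$.
3. Repeat $n^2$ times: draw $M=\sum_r g_rM_r$ with independent real standard normal $g_r$, and take the dominant eigenvector $v$ of $J\tilde Q_2(M)J$.
4. For each such $v$, compute $\tilde Q_4(vv^H)$. If its two largest eigenvalue moduli differ by at least $\kappa/2$, keep its dominant eigenvector. Discard any vector whose inner product with one already kept exceeds $1/2$ in modulus.

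The cost is $O(n^6)$. The matrix $J$ prevents sources of large kurtosis from masking the others.

**Proposition 5.** *Assume H1–3. There are constants $\eta,\varepsilon>0$, depending only on $\kappa$, $C_0$ and a lower bound on the block length divided by $n^2$, with the following property. If $\operatorname{rank}P_0\le\varepsilon n^2$, then w.h.p. the returned vectors are within $O(n^{-1/2})$ of distinct $u_p$, up to phases. They include every $p$ with $|(I-P_0)\Pi_p|\le\eta$.*

## Appendix B: Proofs

We use the Bernstein and Hanson–Wright inequalities, sphere nets and sub-Gaussian covariance estimation in their standard forms [18].

### B.1 Whitening

W.h.p. $(1-\epsilon)R_x\preceq\hat R_x\preceq(1+\epsilon)R_x$, with $\epsilon=O(n^{-1/2})$. Hence $\hat\sigma=(1+O(\epsilon))\sigma$ and, by H3, $\mu_i-\hat\sigma=(1+O(\epsilon))\lambda_i(A^HA)$.

Now $W\hat R_xW^H=I+\hat\sigma WW^H$ and $WW^H=\operatorname{diag}(\mu_i-\hat\sigma)^{-1}$. So $R=I+\sigma WW^H+O(\epsilon)$ and $BB^H=R-\sigma WW^H=I+O(\epsilon)$. This gives (3). ∎

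### B.2 The error on one block

Write $z=K\xi$, where $K=[B,\sqrt\sigma W]$ and $\xi$ lists the sources and the standardized noise coordinates. Then $KK^H=R$. The error $\mathcal E=\tilde Q-Q$ is obtained from the error $\mathcal E_\xi$ for $\xi$ by applying $K$ or $\bar K$ to each index. Put $X=zz^H-R$.

**Lemma 1.** *Let $L$ be of order $n^2$.*

*(a) The covariance operator of $\mathcal E_\xi$ is $L^{-1}(\sum_\pi\pi+N)+O(L^{-2})$. Here $\pi$ runs over the four permutations generated by $i\leftrightarrow k$ and $j\leftrightarrow l$. The operator $N$ is bounded and supported on the entries with a repeated index.*

*(b) For a fixed tensor $D$, the $L^4$ norm of $\langle D,\mathcal E\rangle$ is $O(|D|/n)$.*

*(c) For a fixed linear contraction $\Xi$ of the Hermitian matrices, $|\Xi X|$ is within $C(u\sqrt n+u^2)$ of a constant, with probability at least $1-Ce^{-u^2}$.*

*(d) For fixed Hermitian $M$, $\|\mathcal E(M)\|=O(n^{-1/2})|M|$ with probability at least $1-n^{-3}$.*

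*(e) If $\varepsilon>0$ is fixed and $P$ is a fixed projector of rank at most $\varepsilon n^2\le L/2$, then $\|P\mathcal EP\|\le C\sqrt{\varepsilon n^2/L}$ w.h.p.*

*Proof.* (a), (b). Put $y_{ij}=\xi_i\bar\xi_j-\delta_{ij}$. By (4), $\mathcal E_\xi$ is the average over $t$ of $h-Eh$, where

$$h_{ijkl}=\xi_i\bar\xi_j\xi_k\bar\xi_l-\delta_{ij}\delta_{kl}-\delta_{il}\delta_{kj}-\delta_{ij}y_{kl}-y_{ij}\delta_{kl}-\delta_{il}y_{kj}-y_{il}\delta_{kj},$$

minus the average over $t\ne t'$ of $y_{ij}y'_{kl}+y_{il}y'_{kj}+\xi_i\xi_k\bar\xi'_j\bar\xi'_l$.

By H1, each entry of $h-Eh$, and each of the last three products, is centred in every variable it involves. For example, $h_{iikl}=y_{ii}\xi_k\bar\xi_l$ and $h_{iiil}=(|\xi_i|^2-2)\xi_i\bar\xi_l$ for distinct $i,k,l$. Summands involving different sets of variables are therefore uncorrelated, and boundedly many share one set. The entries of $h$ with distinct indices have covariance $\sum_\pi\pi$. This proves (a).

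For (b), apply Burkholder's inequality once for each of the at most four variables. It bounds the squared $L^4$ norm of the sum by a constant times the sum of the squared $L^4$ norms.

(c). The function $(|\Xi X|+|z|^2+n)^{1/2}$ is a supremum of functions $(z^H(M+I)z+n-\operatorname{tr}MR)^{1/2}$ with $|M|\le1$. For large $n$, each of these is convex and $\sqrt2$-Lipschitz in $z$. So is $|z|$.

Convex Lipschitz functions of $\xi$ have sub-Gaussian deviations: use Gaussian concentration in the noise and Talagrand's inequality in the sources [19]. Our two functions have means $O(\sqrt n)$. Squaring and subtracting proves (c).

(d), (e). Put $\bar X=\operatorname{ave}X_t$, $\hat\Gamma=\operatorname{ave}X_t\otimes X_t$, $\Gamma=E\hat\Gamma$, $\hat R=R+\bar X$ and $\hat R'=\operatorname{ave}zz^T$. The ordinary sample cumulant is

$$\hat Q(M)=\hat\Gamma(M)-\langle M,\bar X\rangle\bar X-\hat RM\hat R-\hat R'M^T\hat R'^H,\tag{5}$$

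and $Q(M)=\Gamma(M)-RMR$.

With probability $1-O(e^{-n})$, both $\|\bar X\|$ and $\|\hat R'\|$ are $O(n^{-1/2})$. Also $\tilde Q=\hat Q+(3\hat Q+2S)/(L-1)$, where $S$ is the sum of the three products of sample second moments, and $\|S\|=O(n)$. Hence

$$\mathcal E=\tfrac{L+2}{L-1}\big(\hat\Gamma-\Gamma-\bar X\otimes\bar X\big)+O(n^{-1/2})$$

in operator norm. By Hanson–Wright, $\langle M,X\rangle$ has sub-exponential norm at most $C|M|$.

For (d), let $|M|=1$ and truncate $\langle M,X_t\rangle$ at $\log^2n$. Outside probability $O(n^{-4})$ this changes no sample, and it changes means negligibly. For unit $v$, the product of the truncated variable with $\langle vv^H,X_t\rangle$ has $q$-th absolute moment at most $q!\,C(C\log^2n)^{q-2}$. Bernstein's inequality and a net give

$$\|(\hat\Gamma-\Gamma)(M)\|\le C\big(\sqrt{n/L}+n\log^2n/L\big).$$

Finally $|\langle M,\bar X\rangle|\le1$ outside an exponentially small probability.

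For (e), enlarge $P$ to rank $r=\lceil\varepsilon n^2\rceil$. We use the following case of [20, Theorem 1]. Let $L\ge r$ independent vectors of $\mathbb R^r$ have norms at most $C\sqrt r$, and let their unit linear forms have sub-exponential norms at most $C$. Then, with probability at least $1-2e^{-c\sqrt r}$, their empirical second moment matrix is within $C'\sqrt{r/L}$ of its mean in operator norm, where $C'$ depends only on $C$.

Since $E|PX|^2\le Cr$, part (c) shows that truncating $PX_t$ at norm $C\sqrt r$ has an exponentially small effect. So $\|P(\hat\Gamma-\Gamma)P\|\le C\sqrt{r/L}$ w.h.p. Bernstein's inequality and a net give $|P\bar X|\le C\sqrt{r/L}$ w.h.p. ∎

### B.3 Proof of proposition 1

Let $n^2/T\to\gamma$, and use the notation of (5) for the unmixed sources. Here $WA=U\hat R^{-1/2}$, and we may take $U=I$. By (5), the operator diagonalized by JADE, plus the identity, equals

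$$\mathcal W(\hat\Gamma-\bar X\otimes\bar X)\mathcal W+o(1),\qquad \mathcal W(M)=\hat R^{-1/2}M\hat R^{-1/2}.$$

We have $\|\mathcal W-I\|\to0$ in probability. So, for $\operatorname{Im}\zeta>0$, its resolvent differs from $\mathcal G=(\hat\Gamma-\zeta)^{-1}$ by a bounded rank-one operator and an operator of vanishing norm. Neither affects the limits of $n^{-2}\operatorname{tr}\mathcal G$ and $n^{-1}\sum_p\langle\Pi_p,\mathcal G\Pi_p\rangle$.

Let $\mathcal G_t$ omit snapshot $t$. Then

$$I+\zeta\mathcal G=\frac1T\sum_t\frac{(X_t\otimes X_t)\,\mathcal G_t}{1+\langle X_t,\mathcal G_tX_t\rangle/T}.$$

The denominators have modulus at least $\operatorname{Im}\zeta/|\zeta|$. The usual martingale bound gives $\operatorname{Var}(n^{-2}\operatorname{tr}\mathcal G)=O(T/n^4)$. Pass to a subsequence on which the mean of $n^{-2}\operatorname{tr}\mathcal G$ tends to some $g$.

Apply lemma 1(c) to square roots of the positive and negative parts of $\operatorname{Re}\mathcal G_t$ and $\operatorname{Im}\mathcal G_t$. Since $\Gamma=I+Q_0$, each denominator tends in probability to $a=1+\gamma g$. For unit eigenmatrices $M$ of $\Gamma$ with eigenvalue $c$, it follows that, uniformly,

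$$E\langle M,\mathcal GM\rangle\to(c/a-\zeta)^{-1}.$$

Taking $c=1$ gives the Marchenko–Pastur equation $g=(1/a-\zeta)^{-1}$, that is, $\zeta=1/a-\gamma/(a-1)$. In the variable $\lambda=\zeta-1$, the largest modulus in the support of this law is its upper edge $e=\gamma+2\sqrt\gamma$. For every $\epsilon>0$, the $n$ selected eigenvalues therefore have modulus at least $e-\epsilon$ w.h.p.

Taking $c=1+k$ gives the limit $\mu$ of the mean spectral measure of the $\Pi_p$, averaged over $p$. Its Stieltjes transform is $((1+k)/a-\zeta)^{-1}$, as in the Gaussian spiked model [3]. It remains to show that $\mu\{|\lambda|\ge e\}=0$.

At the edge $e$ the transform has at most an inverse square-root singularity, so there is no atom there. A pole outside the support requires $a=k/(k+\gamma)$ and $d\zeta/da>0$. The latter condition then reads $k^2>\gamma$, and the pole lies at $\lambda_k=k+\gamma+\gamma/k$.

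If $k>0$, the hypothesis gives $k^2<\gamma$, so there is no pole. If $k<0$ and there is a pole, then

$$|\lambda_k|-e=(\kappa-\sqrt\gamma)^2/\kappa-2\gamma .$$

This is negative because $\kappa^2/\gamma<(1+\sqrt{2\kappa})^2$. Letting $\epsilon\to0$ finishes the proof. ∎

### B.4 Proof of proposition 2

For a set $V$ of vertices, let $\partial V$ count the edges leaving it, terminal edges included. This number is even.

**Lemma 2.** *In a series-parallel diagram, $\partial V\ge4$ for every nonempty $V$. All splits have the same type, and their sides carrying terminal 1 are nested.*

*Proof.* The first claim follows by induction. If $V$ meets both factors, in $V_1$ and $V_2$, then $\partial V\ge\partial V_1+\partial V_2-4\ge4$.

Two splits of different types would divide the vertices into four sets, each carrying one terminal. At most four edges would run between these sets. Their values of $\partial$ would add up to at most 12, which is less than 16.

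Let $V,V'$ be the sides carrying terminal 1 in two splits of the same type. The sets $V\setminus V'$ and $V'\setminus V$ carry no terminal. An edge leaving either is cut by a split, and an edge joining them is cut by both. Their values of $\partial$ thus add up to at most 4, so one of them is empty. ∎

If $V\subsetneq V'$ define splits, then $\partial(V'\setminus V)\ge4$ forces all four cut edges to meet $V'\setminus V$. So either split induces a split of a factor of the other. By induction, every split of a series-parallel diagram has series-parallel factors.

Take the smallest side carrying terminal 1. This writes a diagram with a split of type $c$ as a product whose first factor has no split of type $c$. Conversely, every such product has this split as its smallest.

For $c=1,2$, the two cut edges leave the first factor through ports of different kinds, so the factors are determined. For $c=3$ the kinds agree, and the cut edges can be numbered in two ways. Let $\Phi_c$ be the part of $F$ coming from diagrams with a split of type $c$. As formal series,

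$$F=\theta+\Phi_1+\Phi_2+\Phi_3,\qquad \Phi_c=e_c(F-\Phi_c)F,\qquad (e_1,e_2,e_3)=(1,1,\tfrac12).\tag{6}$$

In particular $w'_\ell\ge w_{\ell-1}/2$.

Let $\psi$ be the function maximized in (2). If $F(\theta)$ converges, (6) gives $\theta=\psi(F(\theta))\le\tau$. So the series diverges on $(\tau,\infty)$, and $w_\ell\theta^\ell$ is unbounded for every $\theta>\tau$.

If $\theta\le\tau$, choose $f\in[0,f_*]$ with $\psi(f)=\theta$. The numbers $e_cf^2/(1+e_cf)$ solve the system

$$\Phi_c=e_c\Big(\theta+\sum_{c'\ne c}\Phi_{c'}\Big)\Big(\theta+\sum_{c'}\Phi_{c'}\Big),$$

whose coefficients are nonnegative. Its iterates from zero stay below this solution and increase to the series. Hence $F(\theta)\le f$. ∎

### B.5 Proof of propositions 3 and 4

In a term of order $\ell$, substitute $\tilde Q=Q+\mathcal E$ at each vertex and expand. Consider a summand in which $j$ vertices carry errors. It is a deterministic linear map $\Lambda$ applied to the tensor product of $j$ independent copies of $\mathcal E_\xi$. By lemma 1(a), its second moment is $O(n^{-2j})|\Lambda|^2$.

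As a tensor, $\Lambda$ has $4j+4$ legs and is a tensor product of *pieces*:

- Each edge touching no vertex that carries $Q$ gives a piece with two legs. Up to conjugation it is the matrix $K$ or $K^HK$.
- Each connected component $V$ of the vertices carrying $Q$ gives a piece with $\partial V\ge4$ legs.

*Bounds on the pieces.* A component is a sum over maps $p:V\to\{1,\dots,n\}$, with coefficients

$$c(p)=\prod_vk_{p(v)}\prod_{\text{edges }vv'}(B^HB)_{p(v)p(v')},$$

and with a bounded matrix applied to each leg. By (3), the absolute row sums of $B^HB$ are $O(1)$. Summing along a spanning tree gives $\sum|c(p)|=O(1)$ when any one value $p(v)$ is fixed.

By Schur's test, the piece has bounded operator norm for every division of its legs into two nonempty groups. Every piece therefore has squared norm $O(n)$. This falls to $O(1)$ once a leg is contracted with a unit vector.

*The mean ($j=0$).* By lemma 2, at least two edges join the sides of any bipartition of the vertices. For a nonconstant $p$, contract its level sets. The resulting graph is connected and has no bridge, so it has an edge outside any spanning tree. That edge contributes a factor $O(n^{-1/2})$.

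By Schur's test, the nonconstant maps contribute $O(n^{-1/2})$ in operator norm. The constant maps give $\sum_p k_p^\ell\Pi_p\otimes\Pi_p+O(n^{-1/2})$.

*Mixed summands ($0<j<\ell$).* Some piece has at least four legs, so there are at most $2j+1$ pieces. The second moment is thus $O(n)$.

Now let the diagram be in $\mathcal S'_\ell$, and apply the summand to $\Pi_p$. This contracts terminals 3 and 4 with unit vectors. We claim that at most $2j-1$ pieces avoid these two terminals. This is clear if they lie in different pieces.

Otherwise they lie in one component $V$. If $\partial V=4$, then lemma 2 applied to the complement shows that $V$ carries no other terminal. It would define a split of type 1, which lemma 2 excludes. So $\partial V\ge6$, and the claim follows. The second moment after contraction is therefore $O(1/n)$.

*Pure errors ($j=\ell$).* Two such summands are uncorrelated unless they use the same set of blocks. In that case, number the vertices by their blocks, and call the diagrams $G$ and $G'$. The expected inner product is

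$$\operatorname{tr}\big(\Lambda_G\,\mathrm{Cov}(\mathcal E_\xi)^{\otimes\ell}\Lambda_{G'}^H\big).$$

There are $2\ell+2$ edges, so $|\Lambda_G|^2=O(n^{2\ell+2})$. The four ports of a vertex belong to four different edges, whose matrices have rows and columns of bounded norm. Forcing two indices at one vertex to agree thus reduces the squared norm to $O(n^{2\ell+1})$. By Cauchy–Schwarz, the parts $N$ and $O(L^{-2})$ in lemma 1(a) contribute $O(n)$.

What remains is $L^{-\ell}\sum_\pi\langle\Lambda_G,\Lambda_{\pi G'}\rangle$, summed over the $4^\ell$ ways of exchanging like ports. Superpose the edges of $G$ and $\pi G'$. Each resulting cycle gives the trace of a product of bounded matrices, which is $O(n)$.

There are $2\ell+2$ cycles if $\pi G'=G$, and fewer otherwise. In the first case each terminal edge gives $\operatorname{tr}R$ and each other edge gives $\operatorname{tr}R^2$. The expected inner product is therefore

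$$L^{-\ell}(\operatorname{tr}R)^4(\operatorname{tr}R^2)^{2\ell-2}\;\#\{\pi:\pi G'=G\}+O(n).\tag{7}$$

For diagrams in $\mathcal S'_\ell$, the same computation applies after contraction with $\Pi_p$. Terminals 3 and 4 lie on different vertices, since there is no split of type 1. A repeated index therefore still costs a factor $1/n$. Cycles through these terminals give $O(1)$, and there are $2\ell$ other cycles only if $\pi G'=G$. So (7) holds with $(\operatorname{tr}R)^4$ replaced by $(\operatorname{tr}R)^2(u_p^HRu_p)^2$, and with error $O(1/n)$.

*Proposition 3.* Two independent uniform assignments use the same blocks with probability $1/\binom b\ell$. The count in (7), averaged over $G,G'\in\mathcal S'_\ell$, is $4^\ell/\#\mathcal S'_\ell$. The product of these two numbers is $1/(w'_\ell(b)_\ell)$. Both bounds now follow from (3) and $(\operatorname{tr}R)^2\le n\operatorname{tr}R^2$.

*Proposition 4.* Number the vertices by their blocks. Terms that differ by exchanges of like ports are equal, so group them into orbits $\omega$. Let $d_\omega$ be the size of the stabilizer, $\ell$ the order and $c_\omega$ the total coefficient. By (7) and the bound on mixed summands,

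$$\mathrm{SNR}(Y)=(1+o(1))\,\frac{\big(\sum_\omega c_\omega k^{\ell}\big)^2}{\sum_\omega c_\omega^2\,d_\omega\,(\nu^2/L)^{\ell}},$$

uniformly in the finitely many coefficients.

By Cauchy–Schwarz, the maximum of the fraction is $\sum_\omega d_\omega^{-1}(\kappa^2L/\nu^2)^\ell$. Over the orbits of order $\ell$, we have $\sum d_\omega^{-1}=\binom b\ell\#\mathcal S_\ell/4^\ell=(b)_\ell w_\ell$. ∎

### B.6 Proof of proposition 5

Call $p$ *captured* if $|(I-P_0)\Pi_p|\le\eta$. We take $\eta$ small in terms of $\kappa$ and $C_0$. We then choose $\varepsilon$ so that lemma 1(e) gives $\|P_0(\tilde Q_1-Q_0)P_0\|\le\eta$ w.h.p.

*Step 1.* Since $Q_0$ has rank $n$, at most $n$ eigenvalues reach $\kappa/2$ in modulus. For captured $p$, we have $|(P_0\tilde Q_1P_0-k_p)\Pi_p|\le C\eta$. If $P$ projects onto the span of the $M_r$, it follows that

$$|(I-P)\Pi_p|\le C\eta.\tag{8}$$

From now on we condition on block 1.

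*Step 2.* Put $\sigma_q=|k_q|\,|P\Pi_q|$ and $H_0=\sum_q\sigma_q^2\Pi_q$.

The mean $EH=\sum_rQ(M_r)^2$ has the form $B\,(\Theta\odot B^HB)\,B^H$, where $\odot$ is the entrywise product. The matrix $\Theta$ is positive semidefinite, with diagonal $\sigma_q^2+O(n^{-1/2})$. Schur's bound on entrywise products and (3) give $\|EH-H_0\|=O(n^{-1/2})$.

The quantity $u_q^H\sum_r\mathcal E_2(M_r)\tilde Q_3(M_r)u_p$ is a linear form in $\mathcal E_2$. Its coefficient tensor has squared norm $\sum_r|\tilde Q_3(M_r)u_p|^2$, which is $O(1)$ in $L^2$ by lemma 1(b). The same argument applies to $\sum_rQ(M_r)\mathcal E_3(M_r)$.

By lemma 1(b), each entry $u_q^H(H-EH)u_p$ thus has $L^4$ norm $O(1/n)$. Hence $|H-H_0|$ is bounded in probability, and $\max_p|(H-H_0)u_p|\to0$ in probability.

Put $D=J-\phi(H_0)$. The function $\phi$ is bounded and Lipschitz, and $u_p$ is an eigenvector of $H_0$. So w.h.p.

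$$\|D\|\le C,\qquad |D|\le(\log n)^{1/4},\qquad \max_p|Du_p|=o(1).\tag{9}$$

*Step 3.* By lemma 1(d), w.h.p. every trial with $|M|\le2\sqrt n$ satisfies $\|\tilde Q_2(M)-Q_0(M)\|=O(1)$.

Write $Q_0(M)=\sum_qx_q\Pi_q$. The $x_q$ are centred Gaussian with variances $\sigma_q^2$. The variables $y_q=\phi(\sigma_q^2)^2x_q$ have variances at most one.

Fix a captured $p$. By (8), $y_p$ has variance one, and its covariance with each other $x_q$ or $y_q$ is at most $C\eta$ in modulus. Let $x'_q,y'_q$ be the residuals after regression on $y_p$. They are independent of $y_p$.

Given blocks 1–3 satisfying (9), a trial has all of the following properties with probability at least $n^{-1.7}$:

$$1.8\le\frac{y_p}{\sqrt{\log n}}\le1.9,\quad \max_q|y'_q|\le1.5\sqrt{\log n},\quad |M|\le2\sqrt n,\quad \Big|D\sum_qx'_q\Pi_q\Big|\le C|D|.$$

Indeed, the first has probability $n^{-1.62+o(1)}$. Given the first, the next two hold w.h.p., and the last holds with probability at least $3/4$ by Markov's inequality. Among $n^2$ trials, w.h.p. every captured $p$ has such a trial.

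In that trial, (9) gives $\|DQ_0(M)\|\le(C\eta+o(1))\sqrt{\log n}$. Consequently

$$\Big\|J\tilde Q_2(M)J-\sum_qy_q\Pi_q\Big\|\le(C\eta+o(1))\sqrt{\log n}.$$

Also, $y_p$ exceeds every other $|y_q|$ by at least $(0.3-C\eta)\sqrt{\log n}$. Eigenvector perturbation gives $|u_p^Hv|\ge1-C\eta$.

*Step 4.* By lemma 1(d), w.h.p. all $n^2$ candidates satisfy

$$\Big\|\tilde Q_4(vv^H)-\sum_qk_q|u_q^Hv|^2\,\Pi_q\Big\|=O(n^{-1/2}).$$

A candidate that passes the gap test therefore yields a vector within $O(n^{-1/2})$ of some $u_q$, up to phase. The candidate just found for $p$ passes the test and yields $u_p$. ∎

### B.7 Proof of the theorem

Since $\nu\le Cn^{}$, we may discard snapshots so that $T=O(n^2)$.

Choose $\beta>0$ with $\theta_1=(1-11\beta)\theta_0>\tau$, and give each auxiliary block $\lfloor\beta T\rfloor$ snapshots. Take $\eta,\varepsilon$ from proposition 5. For any $\ell$, choose $b$ so large that $(b-\ell)L\ge(1-11\beta)T$. Then

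$$\kappa^{2\ell}/\rho\ge w'_\ell\theta_1^\ell .$$

By proposition 2, we can fix $\ell$ so that $\rho/\kappa^{2\ell}$ is smaller than any prescribed constant.

*Steps 2 and 3.* By proposition 3, $Y_\ell$ is the sum of an operator of rank $n$, an operator of vanishing norm, and $Z$. Therefore

$$\operatorname{rank}P_0\le n+16\kappa^{-2\ell}|Z|^2,\qquad |(I-P_0)\Pi_p|\le2\kappa^{-\ell}|Z(\Pi_p)|+o(1).$$

Apply Markov's inequality to $|Z|^2$ and $\sum_p|Z(\Pi_p)|^2$. For a suitable $\ell$, with probability at least $1-\delta/2$, we have $\operatorname{rank}P_0\le\varepsilon n^2$ and all but $\sqrt\varepsilon\,n/2$ sources are captured. By proposition 5, step 3 w.h.p. returns vectors $v_p$ for a set $\mathcal F$ containing the captured sources.

*Step 4.* For $p\in\mathcal F$, we have $\sum_{q\ne p}|b_q^Hv_p|^2=O(1/n)$. Hence

$$\tilde Q(v_pv_p^H)v_p=c_pb_p+O(n^{-3/2})+\mathcal E(v_pv_p^H)v_p,\qquad |c_p|=|k_p|+o(1).$$

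By lemma 1(d), the normalized vectors $\hat v_p$ are w.h.p. still within $O(n^{-1/2})$ of the $u_p$, up to phases.

It follows that $S=\sum_{\mathcal F}\hat v_p\hat v_p^H$ is within $O(1)$ of $\sum_{\mathcal F}\Pi_p$ in Frobenius norm. By the Hoffman–Wielandt inequality, $\dim\mathcal K\le n-\#\mathcal F+O(1)\le\sqrt\varepsilon\,n$. The second projector thus has rank at most $\varepsilon n^2$.

For $q\notin\mathcal F$, we have $\sum_{p\ne q}|u_q^Hb_p|^2=O(1/n)$. By lemma 1(b), $\sum_{p\in\mathcal F}|u_q^H\mathcal E(v_pv_p^H)v_p|^2$ has $L^2$ norm $O(1/n)$. A union bound gives $\max_{q\notin\mathcal F}u_q^HSu_q\to0$ in probability.

The squared distance from $u_q$ to $\mathcal K$ is at most $2u_q^HSu_q$. Every missing source is therefore captured by the second projector, and proposition 5 recovers it w.h.p. Since $\|U-WA\|=O(n^{-1/2})$, the stated accuracy follows.

*Cost.* Each estimate (4) takes $O(Tn^4)=O(n^6)$ operations. Apart from these estimates, whitening and the two extractions, the algorithm performs a fixed number of products and eigendecompositions of size at most $n^2$, and $O(n)$ contractions of cost $O(n^4)$. ∎
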